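# A time-averaging proof of convergence for congestion control with adaptive multipath routing

Claude

*Autonomous unpublished manuscript*

***Abstract*— Paganini showed that primal congestion control, combined with price-driven adaptation of traffic splits at routers, converges to the set of flows of maximum surplus. We give a short proof from one flow identity and time averages. It needs no invariance principle, no convergence theorem for routing under fixed prices, and no Lagrangian duality.**

**We assume compact superlevel sets of the surplus, a regular adaptation law (continuity suffices), and routing that stays uniformly connected (as loop-free routing does). The original argument also needs such conditions, and examples show that the last two cannot be dropped. The same tools prove the dual version, for strictly concave utilities and saddle points that are unique at non-optimal routings.**

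## I. Introduction

Two classical problems of network control are solved by local responses to prices. In Gallager's routing algorithm [1], nodes adjust traffic splits to minimize a sum of link costs. In the congestion control of Kelly, Maulloo and Tan [4] and of Low and Lapsley [5], sources adjust rates to maximize a sum of utilities. Paganini [7] joined the two through the surplus

$$S=\sum_k U_k(x^k)-\sum_l\phi_l(y_l). \tag{1}$$

His main result, Theorem 6 of [7], is that primal congestion control maximizes (1) under a broad class of route adaptation laws. His Theorem 8 is a dual counterpart. Paganini and Mallada [8] develop this work further, and Xi and Yeh [12] study related discrete-time algorithms.

It is easy to see that $S$ increases. The difficulty comes from routers that carry no traffic. They contribute nothing to $\dot S$, yet their poor splits can hide a cheap route from the rest of the network. The proof in [7], the simplest we know for this class of laws, handles this in three stages: LaSalle's principle, a convergence result for routing under constant link prices (Proposition 5 there, stated without proof), and Lagrangian duality.

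We replace these stages by inequalities between time averages. Since $S$ is monotone and bounded, $\dot S$ averages to zero. Then so does the speed of the link flows, then the error of every router, idle or not, and finally the optimality gap. The gap is monotone, so it tends to zero.

Several ingredients are borrowed. The formula for $\dot S$ is from [7]. Lemma 1 is the classical reduced-cost identity, versions of which occur in [1], [7] and, as the performance difference lemma, in [3]. Lemma 3 is an averaged form of Howard's policy improvement argument [2]. Supplementing a weak Lyapunov function with a second function goes back to Matrosov [6]; see also [10]. Everything we use from these sources is proved below.

## II. Problem formulation

The network is a finite directed graph. Links are written $l$ or $(i,j)$, and parallel links are allowed. Commodity $k$ has source $s(k)$ and destination $d(k)\ne s(k)$. A *flow* $z=(x^k,y^k_l)$ is a nonnegative solution of

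$$\sum_j y^k_{ij}-\sum_j y^k_{ji}=x^k\,\mathbf 1_{\{i=s(k)\}}\quad(i\neq d(k)),\qquad y^k_{d(k),j}=0. \tag{2}$$

Write $x_i^k=\sum_j y^k_{ij}$ and $y_l=\sum_k y^k_l$. Unlike [7], we allow traffic to revisit its source. This leaves the optimal values below unchanged, since cycles can be deleted.

Each $U_k$ is increasing, concave and differentiable. We allow $U_k'(0+)=\infty$; then $U_k(0)$ is defined as a limit, and trajectories have $x^k>0$. Each $\phi_l$ is increasing, convex and differentiable, and may blow up at a finite capacity. The derivatives are automatically continuous.

*Problem 1 (SYSTEM):* Maximize $U(x)=\sum_kU_k(x^k)$ over flows with $y_l\le c_l$, where $c_l>0$. Call the maximum $\Psi^*$.

*Problem 2 (BARRIER):* Maximize $S$ over all flows. Call the maximum $S^*$.

For Problem 2, costs are assumed to grow fast enough that the sets $\{S\ge a\}$ are compact. This serves only to provide an optimum and to confine each trajectory to a compact set.

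## III. Decentralized implementation

### A. Control variables

For each destination $d$, node $i\ne d$ holds a probability vector $\alpha_i^d$ on its outgoing links. We omit $d$ when it is clear; next to commodity $k$ it is always $d(k)$.

The routing $\alpha$ is *connected* if every node reaches each destination through links with positive ratios for that destination. The matrix $A=(\alpha_{ij})_{i,j\ne d}$, with parallel links summed, then satisfies

$$G:=(I-A)^{-1}=I+A+A^2+\cdots\ \ge\ I\quad\text{entrywise}.$$

Let $X^k$ be the row vector $(x_i^k)_{i\neq d}$, and let $e_i$ denote a unit vector. Source rates determine the flow through

$$y^k_{ij}=x_i^k\alpha_{ij},\qquad X^k=x^ke_{s(k)}+X^kA. \tag{3}$$

Link prices $p$ determine node prices through

$$q_d=0,\qquad q_i=\alpha_i\cdot\pi_i,\qquad \pi_{ij}:=p_{ij}+q_j. \tag{4}$$

Thus $q=Gb$ with $b_i=\sum_j\alpha_{ij}p_{ij}$. Source $k$ sees the price $q^k=q_{s(k)}^{d(k)}$.

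Define the *reduced price* $r_{ij}=\pi_{ij}-q_i$ and the *routing error* $g_i=\alpha_i\cdot\pi_i-\min_j\pi_{ij}\ge0$. Then

$$\alpha_i\cdot r_i=0,\qquad r_{ij}\ge-g_i. \tag{5}$$

When the splits move, put $D_i=-\dot\alpha_i\cdot\pi_i$. This equals $-\dot\alpha_i\cdot r_i$, because the entries of $\dot\alpha_i$ sum to zero. Let $g$ and $D$ be the sums of $g_i^d$ and $D_i^d$ over all $i$ and $d$.

### B. Basic relationships

Write $r\cdot\eta=\sum_{k,l}r_l^{d(k)}\eta_l^k$ and $\eta_l=\sum_k\eta^k_l$.

*Lemma 1:* Every solution $(\xi,\eta)$ of (2), of any sign, satisfies

$$\sum_kq^k\xi^k-\sum_lp_l\eta_l=-r\cdot\eta. \tag{6}$$

*Proof:* Multiply the balance equation at $i$ by $q_i$ and sum over $i$. This gives $q^k\xi^k=\sum_{(i,j)}(q_i-q_j)\eta^k_{ij}$. Now use $q_i-q_j=p_{ij}-r_{ij}$ and sum over $k$. ∎

*Corollary 2:* Let $z$ satisfy (3). If rates and splits vary in time, then

$$\sum_kq^k\dot x^k-\sum_lp_l\dot y_l=\sum_{k,i}x_i^kD_i. \tag{7}$$

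For any flow $\hat z$,

$$\sum_kq^k(\hat x^k-x^k)-\sum_lp_l(\hat y_l-y_l)=-r\cdot\hat y\ \le\ g\sum_l\hat y_l. \tag{8}$$

*Proof:* Apply (6) to $\dot z$, where $\dot y^k_{ij}=\dot x_i^k\alpha_{ij}+x_i^k\dot\alpha_{ij}$, and to $\hat z-z$. In both cases use (5). ∎

### C. Route adaptation

Each router follows a law $\dot\alpha_i=F_i(\alpha_i,\pi_i)$, which may depend on the destination. The conditions imposed in [7] are

$$\sum_jF_{ij}=0,\qquad D_i=-F_i\cdot\pi_i\ge0,\qquad D_i=0\ \Rightarrow\ F_i=0\text{ and }g_i=0. \tag{9}$$

They parallel Sandholm's conditions for population games [9].

The LaSalle principle invoked in [7] presupposes a continuous vector field and a trajectory confined to a compact part of its domain. We make explicit the parts of this that we need.

**(A1)** On each bounded set of arguments, $F_i$ is bounded, and for every $\varepsilon>0$ there is $M$ such that

$$|F_i|+g_i\le\varepsilon+MD_i. \tag{10}$$

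**(A2)** The routing $\alpha(t)$ stays in a compact set of connected routings. In particular, $G$ is bounded.

Every continuous law obeying (9) satisfies (A1), because $D_i$ has a positive minimum on any compact set where $|F_i|+g_i\ge\varepsilon$. So does the discontinuous law that projects $-\pi_i$ on the tangent cone of the simplex, for which $D_i=|F_i|^2$ and $g_i\le\sqrt2\,|F_i|$.

Loop-free routings are connected and form a finite union of closed faces. Hence (A2) is automatic if routing stays loop-free, although it also allows loops.

Trajectories are locally absolutely continuous on $[0,\infty)$ and satisfy their differential equations almost everywhere. They need not be unique. The letter $C$ denotes constants independent of time. For $f\ge0$, put

$$\langle f\rangle=\limsup_{T\to\infty}\frac1T\int_0^Tf(t)\,dt.$$

The next lemma controls all routers, whether or not they carry traffic.

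*Lemma 3:* Assume (9), (A1) and (A2), and let $p(t)$ be bounded. There is $C$ such that, for every bounded, locally absolutely continuous $\tilde p(t)$,

$$\langle D\rangle\le C\,\big\langle\,|\dot{\tilde p}|+|\tilde p-p|\,\big\rangle. \tag{11}$$

*Proof:* Define $\tilde q,\tilde\pi$ by (4) from $\alpha(t)$ and $\tilde p(t)$. Since $G$ is bounded, $q$ and $\tilde q$ are bounded and $|\tilde\pi-\pi|\le C|\tilde p-p|$. By (A1), $\dot\alpha$ is bounded. Differentiating (4) therefore gives

$$\dot{\tilde q}_i=\sum_j\alpha_{ij}\dot{\tilde q}_j-D_i+\delta_i,\qquad|\delta_i|\le C\big(|\dot{\tilde p}|+|\tilde p-p|\big).$$

Since $G\ge I$ and $D_j\ge 0$,

$$\dot{\tilde q}_i=\sum_jG_{ij}(\delta_j-D_j)\le C\big(|\dot{\tilde p}|+|\tilde p-p|\big)-D_i.$$

Average over $[0,T]$. The left side contributes $O(1/T)$. Sum over $i$ and $d$. ∎

## IV. Global convergence

### A. Primal algorithm

Sources and links follow

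$$\dot x^k=\kappa(x^k)\,[U_k'(x^k)-q^k]^+_{x^k},\qquad p_l=\phi_l'(y_l). \tag{12}$$

Here $\kappa$ is positive and continuous, and $[w]^+_x=w$ unless $x=0$ and $w<0$, in which case it is $0$.

*Theorem 4 (Theorem 6 of [7]):* Under (9), (12), (A1) and (A2), $S(t)\to S^*$ along every trajectory, and the distance from $z(t)$ to the solution set of Problem 2 tends to zero. In particular, $z(t)$ converges if the solution is unique, and $x(t)$ converges if the utilities are strictly concave.

*Proof:* By (7) and (12),

$$\dot S=\sum_k\frac{(\dot x^k)^2}{\kappa(x^k)}+\sum_{k,i}x_i^kD_i\ \ge\ 0. \tag{13}$$

So $z(t)$ stays in the compact set $\{S\ge S(0)\}$, and $p,q$ are bounded. If $U_k'(0+)=\infty$, then $\dot x^k>0$ whenever $x^k$ is small, so $x^k$ stays away from zero. In all cases $\kappa(x^k)$ lies between two positive constants. Since $S$ is bounded, $\langle\dot S\rangle=0$.

*Flows.* By (13) and Cauchy–Schwarz, $\langle|\dot x|\rangle=0$. By (10) and (13), for each $\varepsilon$ there is $M$ with $x_i^k|\dot\alpha_i|\le\varepsilon x_i^k+M\dot S$. Hence $\langle x_i^k|\dot\alpha_i|\rangle=0$. Differentiating (3) gives $\dot X^k=(\dot x^ke_{s(k)}+X^k\dot A)G$, so

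$$|\dot y|\le C\Big(|\dot x|+\sum_{k,i}x_i^k|\dot\alpha_i|\Big).$$

Thus $\langle|\dot y|\rangle=0$.

*Routers.* Choose polynomials $f_l$ within $\varepsilon$ of $\phi_l'$ on the range of $y_l$, and put $\tilde p_l=f_l(y_l)$. Then $\langle|\dot{\tilde p}|\rangle=0$, so (11) gives $\langle D\rangle\le C\varepsilon$, with $C$ independent of $\varepsilon$. Therefore $\langle D\rangle=0$, and (10) gives $\langle g\rangle=0$.

*Surplus.* Let $\hat z$ be optimal. Concavity of $S$ and (8) give

$$S^*-S\le\sum_k\big(U_k'(x^k)-q^k\big)(\hat x^k-x^k)+Cg\le C\big(|\dot x|+g\big). \tag{14}$$

For the last step, either $U_k'(x^k)-q^k=\dot x^k/\kappa(x^k)$, or $x^k=0$ and the $k$th term is nonpositive.

Hence $\langle S^*-S\rangle=0$. As $S$ is monotone, $S\to S^*$. The remaining claims follow from compactness of $\{S\ge S(0)\}$. ∎

### B. Dual algorithm

Now take strictly concave utilities, and let congestion control equilibrate instantly. For connected $\alpha$, a pair $(x,p)$ is a *saddle point* if, with $y,q$ given by (3) and (4),

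$$y_l\le c_l,\quad p_l\ge0,\quad p_l(c_l-y_l)=0,\quad x^k\text{ maximizes }U_k(\xi)-q^k\xi\text{ over }\xi\ge0. \tag{15}$$

By (8), every flow $\hat z$ then satisfies

$$U(\hat x)-U(x)\le\sum_kq^k(\hat x^k-x^k)=\sum_lp_l(\hat y_l-c_l)-r\cdot\hat y. \tag{16}$$

If $\hat z$ is routed by $\alpha$, then $r\cdot\hat y=0$. So $x$ is the unique utility maximizer under the capacities and the fixed splits $\alpha$. Write $\Psi(\alpha)=U(x)$.

Theorem 8 of [7] treats the saddle-point values as determined by $\alpha$. We read this as uniqueness, and need it only at non-optimal routings. Because these prices are not given as functions of the link flows, the proof needs one step that has no counterpart in the primal case.

*Theorem 5:* Let the utilities be strictly concave, and let the saddle point be unique at every connected $\alpha$ with $\Psi(\alpha)<\Psi^*$. If $(x(t),p(t))$ is always a saddle point for $\alpha(t)$, and (9), (A1), (A2) hold, then $\Psi(\alpha(t))\to\Psi^*$.

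*Proof:* The capacities bound $x$. By (A2), some fixed positive rates $\hat x$ give loads $\hat y_l\le c_l/2$ under every $\alpha(t)$, so (16) bounds $p$. Hence $\alpha(t)$ is Lipschitz. Conditions (15) pass to limits, so $x(t)$ is continuous.

Write $\Psi(t)=\Psi(\alpha(t))$. Apply (16) at time $t$ with $\hat z=z(\tau)$:

$$\Psi(t)-\Psi(\tau)\ge\sum_{k,i}x_i^k(\tau)\,\big(\alpha_i(\tau)-\alpha_i(t)\big)\cdot r_i(t).$$

This holds for all $t,\tau$, so $\Psi(t)$ is Lipschitz. Letting $\tau\uparrow t$ gives $\dot\Psi\ge\sum_{k,i}x_i^kD_i\ge0$.

Suppose that $\Psi(t)\uparrow\Psi_\infty<\Psi^*$. By uniqueness, $(x,p)$ is a continuous function of $\alpha$ on the closure of the trajectory. Thus $x_i^kg_i$ is uniformly continuous in time. By (10), $x_i^kg_i\le\varepsilon x_i^k+M\dot\Psi$, so its integral over $[t,t+1]$ tends to zero, and hence $x_i^kg_i\to0$.

Let $\Omega$ be the set of limit points of $(\alpha,z,p)$. It is compact and connected. On $\Omega$ we have (15), $U(x)=\Psi_\infty$, and $r_l=0$ whenever $y_l^k>0$.

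We claim that $p$ is constant on $\Omega$. Fix $(\bar\alpha,\bar z,\bar p)\in\Omega$. Take $(\alpha,z,p)\in\Omega$ so close to it that $\alpha\ge\bar\alpha/2$ and that $y_l^k>0$ whenever $\bar y_l^k>0$. Let $q,r$ refer to $(\alpha,p)$. Then $r\cdot\bar y=0$, so all three members of (16) vanish for $\hat z=\bar z$. Therefore $\bar x^k$ maximizes $U_k(\xi)-q^k\xi$, and $p_l(c_l-\bar y_l)=0$.

Define a routing $\beta$ for each destination as follows.

- If $i$ carries traffic for that destination in $\bar z$, put $\beta_i=\bar\alpha_i$. Then $\beta_i\cdot r_i=0$.
- Otherwise put $\beta_i=(\bar\alpha_i+e_j)/2$, where $j$ maximizes $r_{ij}$. Since $2\alpha_i-\bar\alpha_i$ is a probability vector, $\beta_i\cdot r_i\ge\alpha_i\cdot r_i=0$.

This routing is connected and carries the flow $\bar z$. By (4), its node prices under $p$ are $q+G(\beta)\,(\beta_i\cdot r_i)_i\ge q$. Equality holds at nodes of the first kind, since they reach no node of the second kind. So source prices are unchanged when $\bar x^k>0$, and do not fall when $\bar x^k=0$.

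Thus $(\bar x,p)$ is a saddle point for $\beta$, with value $\Psi_\infty<\Psi^*$, and $\beta$ determines $p$. Only finitely many $\beta$ arise from the chosen point $(\bar\alpha,\bar z,\bar p)$. By compactness $p$ takes finitely many values on $\Omega$, and by connectedness it takes one.

So $p(t)\to\bar p$. Lemma 3 with $\tilde p\equiv\bar p$, followed by (10), gives $\langle g\rangle=0$. But (16) with an optimal $\hat z$ gives $0<\Psi^*-\Psi_\infty\le Cg(t)$ for all $t$, a contradiction. ∎

## V. Conclusions and future work

The primal theorem follows from the identity (6) and the estimate (11). The estimate does the work of both LaSalle's principle and the fixed-price convergence result, while (14) does the work of duality. That proof never examines a limiting trajectory, so the discontinuity in (12) needs no special theory.

For the dual algorithm, uniqueness of prices is a real restriction, since it can fail when a source has several bottlenecks. We make no claim about that case.

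## Appendix: limits of the statement

The proofs above do not use this appendix. It shows that Theorem 4 fails without (A1) or without (A2), and that convergence to the optimal set cannot in general be improved to convergence to one flow. Throughout, $\kappa=1$.

We use Smith's law [11],

$$F^0_j=\sum_h\alpha_h(\pi_h-\pi_j)_+-\alpha_j\sum_h(\pi_j-\pi_h)_+.$$

It is continuous and satisfies (9), since $-F^0\cdot\pi=\sum_{h,j}\alpha_h(\pi_h-\pi_j)_+^2$.

*Prescribing a trajectory.* At one router, let $(\alpha(t),\pi(t))$, $t\ge4$, be a one-to-one $C^1$ curve with $\alpha>0$ and $\dot\alpha\cdot\pi<0$. Suppose that either $|\pi|\to\infty$, or both $\dot\alpha$ and the router's error $g_i$ tend to zero. Then the curve obeys some continuous law satisfying (9).

Indeed, let $Z$ be the curve's set of limit points, on which $g_i=0$. By Tietze's theorem, there is a continuous field $V$ with coordinate sum zero that equals $\dot\alpha$ on the curve and $0$ on $Z$. The open set $O=\{\alpha>0,\ V\cdot\pi<0\}$ contains the curve and misses $\{g_i=0\}$. Choose $\chi$ with values in $[0,1]$, continuous off $Z$, equal to $1$ on the curve and $0$ outside $O$. Then $\chi V+(1-\chi)F^0$ is the required law. It is continuous at $Z$ because $V$ and $F^0$ vanish there.

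Below, $o=(\frac13,\frac13,\frac13)$, and $u(t)$ moves at unit speed around the unit circle in the plane $u_1+u_2+u_3=0$.

*Example 1 (without (A1)).* Take one source with utility $\log x$ and two parallel links with costs $y$ and $2y$. Multiply $F^0$ by $|\alpha_2-\frac12|$ wherever $\alpha_2\ne\frac12$. Conditions (9) still hold. Starting above $\frac12$, the ratio $\alpha_2$ decreases to $\frac12$, whereas optimality requires $\alpha_2=0$.

*Example 2 (no limiting flow).* Take the same source and four parallel links with costs $y,y,y,2y$. Prescribe

$$\alpha(t)=\Big((1-\tfrac1t)\big(o+\tfrac14u(\log t)\big),\ \tfrac1t\Big).$$

Here $\dot\alpha\cdot\pi=-1/t^2$, $g_i=1/t$ and $\dot\alpha\to0$, so a continuous law produces this curve. Theorem 4 gives $x\to1$, but the flows on the first three links have no limit.

*Example 3 (without (A2)).* For $j=1,2,3$, take links $m_j\to d$ with cost $y^2/2$. Add links $s\to m_j$, $v\to m_j$, $d\to v$, $v\to d'$ and $d'\to d$, each with cost $y$. The first commodity goes from $s$ to $d$ with utility $\log x$. The second goes from $v$ to $d'$ with utility $2\log(1+x)$. We construct a trajectory on which the second rate is always zero.

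At $s$, for destination $d$, prescribe $\alpha=o+u(t)/t$. The first rate obeys $\dot x=1/x-1-x|\alpha|^2$, and stays in $[\frac12,1]$ if it starts there. We have $\dot\alpha\cdot\pi=-x/t^3<0$, while $\dot\alpha$ and $g_s$ tend to zero.

At $v$, for destination $d'$, send a fraction $\gamma=\frac12t^{-1/100}$ directly to $d'$. Divide the rest among the $m_j$ in proportions $\beta=o+\frac14\dot u(t)$. With $K=2+x\,\beta\cdot\alpha\in[2,3]$, equation (4) gives

$$q_v=1+\frac{(1-\gamma)K}{\gamma}\ge3,\qquad q_v\to\infty,$$

and

$$D_v=-(1-\gamma)\,x\,\dot\beta\cdot\alpha+\frac{K\dot\gamma}{\gamma}=\frac{(1-\gamma)x}{4t}-\frac{K}{100\,t}\ge\frac1{16\,t}-\frac3{100\,t}>0.$$

Both prescribed curves therefore obey continuous laws satisfying (9). The remaining splits affect none of these quantities and may follow $F^0$.

The routing is connected at every time. The second source stays off, because its price is at least $3$ and its marginal utility at zero is $2$. Yet sending one unit on $v\to d'$ would raise the surplus by $2\log2-1>0$ at any time. Hence $S(t)\not\to S^*$.
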